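# CONSTANT-RISK MINIMAX ESTIMATORS OF A BOUNDED LOCATION PARAMETER IN LOG-CONCAVE MODELS UNDER ABSOLUTE ERROR AND RELATED LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter restricted to an interval of arbitrary finite length is estimated from one observation with a log-concave density. The loss is absolute error, quantile loss, or any continuous bowl-shaped loss that is concave on each side of zero. It is shown that there is always a monotone minimax estimator with constant risk. For positive, smooth, strictly log-concave densities and absolute error or quantile loss, the minimax estimator and the least favourable prior are unique, and the prior consists of two atoms at the endpoints and a positive continuous density between them. A second-order expansion of the minimax risk on long intervals is derived under a nondegeneracy condition. Two examples are given.

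2020 *Mathematics Subject Classification*: Primary 62C20; Secondary 62C10, 62F30.

*Key words and phrases*: minimax estimator, bounded parameter, absolute error, equalizer rule, least favourable prior.

## 1. Introduction

Most exact results on minimax estimation of a bounded parameter concern short intervals. Casella and Strawderman [4] proved that, for a normal mean and squared error, a prior on the two endpoints of a short interval is least favourable. DasGupta [5] treated general families, Eichenauer-Herrmann and Ickstadt [7] location families under $L_p$-loss with $p>1$, and Boratyńska [3] general families under smooth strictly convex losses. The argument in [3] rests on convexity of the risk function, which is established only when the interval is short.

Much less is known for intervals of arbitrary length. For a normal mean and squared error the least favourable prior has finite support (Ghosh [8]). It is studied through asymptotics (Bickel [2], Levit [15]), bounds on the number of atoms (Barletta and Dytso [1]) and computation (Montiel Olea and Zubova [16]). For zero-one loss, Zeytinoglu and Mintz [17] found exact minimax rules. Absolute error is covered by none of these exact results, although the bounded normal mean under this loss is a basic subproblem in the estimation of linear functionals (Donoho [6]). The closest work on this loss is by Iwasa and Moritani [10] and Kucerovsky, Marchand, Payandeh Najafabadi and Strawderman [14]. They showed that the restricted maximum likelihood estimator is Bayes, for normal and for symmetric log-concave errors respectively. We know of no earlier description of the minimax estimator, even for normal errors.

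We solve the problem for every interval and every log-concave location family, under a class of losses that contains absolute error, quantile loss and $|s|^p$ with $0<p<1$. A minimax estimator is obtained from one equation, which says that the risk is constant on the whole interval (Theorem 2). For these three losses and a positive, smooth, strictly log-concave density, the solution is unique and every least favourable prior has full support (Theorem 3). In that case no finitely supported prior is least favourable, however short the interval. We also obtain a max-min formula for the minimax risk in which no prior appears, and use it for long intervals (Theorem 4).

The proof uses staircase estimators with slopes 0 and 1, a shape that occurs in [17], and a minimum principle for their risk. It also uses the single-crossing argument of Karlin and Rubin [12]. Lemma 3 is related to Karlin's work [11] on monotone procedures with finitely many actions, and it extends the Bayes property proved for intervals in [10], [14] to all monotone estimators. A counterpart of our concavity condition appears in Hájek's positivity theorem [9] for convex correlation functions.

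Let $X=\theta+Z$, where $Z$ has a known density $f$ and $\theta\in\Theta=[a,b]$, $m=b-a>0$. Estimators take values in $\Theta$ and may be randomized; monotone estimators are understood to be nonrandomized. Put
$$R(\theta,\delta)=E_\theta h(\delta(X)-\theta),\qquad r=r(m)=\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta).$$
A prior is least favourable if its Bayes risk equals $r$.

We need the lemma of Knaster, Kuratowski and Mazurkiewicz [13].

**THEOREM 1.** *Let $C_0,\dots,C_N$ be closed subsets of the simplex of probability vectors $\beta=(\beta_0,\dots,\beta_N)$. If every $\beta$ belongs to some $C_j$ with $\beta_j>0$, then $C_0\cap\dots\cap C_N\neq\emptyset$.* ∎

The following conditions on the loss will be used.

- **L1.** $h(s)=\int_0^s\operatorname{sgn}(u)k(u)\,du$, where $k:\mathbb R\setminus\{0\}\to[0,\infty)$ is integrable on bounded sets. We write $h'(s)=\operatorname{sgn}(s)k(s)$ and $h'(0)=0$.
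- **L2.** For some $\lambda\in\mathbb R$, the function $e^{\lambda s}k(s)$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.
- **L3.** $k$ is positive and continuous on $\mathbb R\setminus\{0\}$.
- **L4.** On each of the two half-lines, $k$ extends to a positive $C^1$ function on the closed half-line.

With $\lambda=0$, condition **L2** says that $h$ is concave on each side of zero. Absolute error, the quantile loss $c_1s^++c_2s^-$ ($c_1,c_2>0$), $\ln(1+|s|)$ and $|e^s-1|$ satisfy **L1–L4**; for the last one $\lambda=-1$. The loss $|s|^p$, $0<p<1$, satisfies **L1–L3**.

The conditions on the density are as follows.

- **F1.** $f$ is log-concave.
- **F2.** $f=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is strictly convex and of class $C^1$.

No symmetry is assumed. Scale parameters are included by taking logarithms, and $|e^s-1|$ then becomes $|d/\theta-1|$. By sufficiency, the results cover samples of any size for a normal mean, an exponential location, and a gamma or uniform scale. Samples without a one-dimensional sufficient statistic are not treated.

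Recall that under **F1** the density is continuous except at two points at most, satisfies $f(z)\le Ce^{-c|z|}$ for some $c,C>0$, and has a monotone likelihood ratio:
$$f(x-\theta')f(x'-\theta)\le f(x-\theta)f(x'-\theta')\qquad(x<x',\ \theta<\theta').\tag{1.1}$$
Under **F2** this inequality is strict and $f'$ is integrable. All risk functions are continuous in $\theta$, because translation is continuous in $L^1$.

Let $\mathcal D$ be the set of nondecreasing functions $\delta:\mathbb R\to\Theta$ with $|\delta(x)-\delta(y)|\le|x-y|$. For a prior $\Pi$ put
$$G_x(d)=\int h(d-\theta)f(x-\theta)\,\Pi(d\theta).$$
An estimator is Bayes if and only if, for almost all $x$, it selects a minimizer of $G_x$ on $\Theta$.

## 2. Main results

**THEOREM 2.** *Assume **L1**, **L2** and **F1**. For every interval $\Theta$ there exists $\delta^*\in\mathcal D$ with constant risk on $\Theta$. Every nondecreasing estimator with constant risk is minimax, a least favourable prior exists, and*
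$$r=\max_{\delta\ \mathrm{nondecreasing}}\ \min_{\theta\in\Theta}R(\theta,\delta).\tag{2.1}$$

**THEOREM 3.** *Assume **L1–L3** and **F2**.*

(i) *Up to null sets, $\delta^*$ is the only minimax estimator. It is the only solution in $\mathcal D$ of*
$$\int h'(\delta(x)-\theta)f(x-\theta)(1-\delta'(x))\,dx=0\quad\text{for almost all }\theta\in\Theta.\tag{2.2}$$
*Every least favourable prior has support $[a,b]$ and has no atoms in $(a,b)$.*

(ii) *If **L4** also holds, then the least favourable prior is unique. It consists of positive masses at $a$ and $b$ and a continuous density on $(a,b)$, bounded away from $0$ and $\infty$. There are finite $x_a<x_b$ such that $\delta^*=a$ on $(-\infty,x_a]$, $\delta^*=b$ on $[x_b,\infty)$, and $\delta^*$ is of class $C^1$ on $(x_a,x_b)$ with derivative in $(0,1)$.*

Uniqueness of the prior is not claimed for losses with an infinite slope at zero.

**THEOREM 4.** *Assume **L1–L3** with $\lambda=0$, and **F1**. Put $M(w)=Eh(Z-w)$ and $B=E[Zh'(Z)]$. Suppose that $M(w)=M(0)+\kappa w^2+o(w^2)$ as $w\to0$, with $\kappa>0$, and that $\inf_{|w|\ge\varepsilon}M(w)>M(0)$ for every $\varepsilon>0$. Then*
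$$r(m)=M(0)-\frac{\pi^2B^2}{\kappa m^2}+o(m^{-2})\qquad(m\to\infty).$$

For absolute error the hypotheses hold for every log-concave $f$ with median $0$, with $\kappa=f(0)$ and $B=M(0)=E|Z|$. For normal errors, expansions of this kind go back to [2] and [15].

The proofs are given in a series of lemmas. In Lemmas 1–3 we assume **L1**, **L2** and **F1**.

**LEMMA 1.** *For $\delta\in\mathcal D$ the risk is absolutely continuous on $\Theta$, and almost everywhere*
$$\frac{\partial}{\partial\theta}R(\theta,\delta)=-\int h'(\delta(x)-\theta)f(x-\theta)(1-\delta'(x))\,dx.$$

*Proof.* For fixed $z$, the function $y(\theta)=\delta(z+\theta)-\theta$ is nonincreasing and Lipschitz, with values in $[-m,m]$. By a change of variable,
$$h(y(\theta_2))-h(y(\theta_1))=-\int_{\theta_1}^{\theta_2}h'(y(\theta))(1-\delta'(z+\theta))\,d\theta.$$
The integral of the absolute value of the integrand is at most $\int_{-m}^mk$. Multiply by $f(z)$, integrate in $z$ and apply Fubini's theorem. ∎

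**LEMMA 2.** *Some $\delta^*\in\mathcal D$ has constant risk on $\Theta$.*

*Proof.* Fix $N$, and put $\eta=m/N$ and $t_j=a+j\eta$. Let $\Phi$ be the standard normal distribution function. For a probability vector $\beta=(\beta_0,\dots,\beta_N)$ put
$$w_i=\Phi^{-1}(\beta_0+\dots+\beta_{i-1})\in[-\infty,\infty],\qquad i=0,\dots,N+1,$$
$$\delta_\beta(x)=a+\sum_{i=1}^N\min\{(x-w_i-t_{i-1})^+,\eta\}.$$
This function equals $t_j$ on $I_j=(t_j+w_j,\,t_j+w_{j+1})$ and has slope 1 between these intervals. Thus $\delta_\beta\in\mathcal D$. The interval $I_j$ is nonempty exactly when $\beta_j>0$, and we then call $t_j$ *active*. For each $x$, $\delta_\beta(x)$ is continuous in $\beta$, and hence so is $R(\theta,\delta_\beta)$.

We claim that $R(\cdot,\delta_\beta)$ attains its minimum over $\Theta$ at an active point. By Lemma 1 its derivative is $D_+-D_-$ almost everywhere, where
$$D_+(\theta)=\sum_{t_j<\theta}k(t_j-\theta)P_\theta(I_j),\qquad D_-(\theta)=\sum_{t_j>\theta}k(t_j-\theta)P_\theta(I_j).$$
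So the risk is nonincreasing to the left of the first active point and nondecreasing to the right of the last.

Let $u<v$ be consecutive active points and let $u<\theta<\theta'<v$. For $t_i\le u$ and $t_j\ge v$, condition **L2** and (1.1) give
$$k(t_i-\theta')\le e^{\lambda(\theta'-\theta)}k(t_i-\theta),\qquad k(t_j-\theta)\le e^{-\lambda(\theta'-\theta)}k(t_j-\theta'),$$
$$P_{\theta'}(I_i)P_\theta(I_j)\le P_\theta(I_i)P_{\theta'}(I_j).$$
Multiplying and summing, we get $D_+(\theta')D_-(\theta)\le D_+(\theta)D_-(\theta')$. Hence $D_+(\theta)<D_-(\theta)$ implies $D_+(\theta')\le D_-(\theta')$. On $[u,v]$ the risk is therefore first nondecreasing and then nonincreasing, so its minimum is attained at $u$ or $v$. This proves the claim.

By the claim, the closed sets
$$C_j=\{\beta:R(t_j,\delta_\beta)=\min_iR(t_i,\delta_\beta)\}$$
satisfy the hypothesis of Theorem 1. A common point gives $\delta_N\in\mathcal D$ with the same risk at all of $t_0,\dots,t_N$.

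By the Arzelà–Ascoli theorem, a subsequence of $(\delta_N)$ converges locally uniformly to some $\delta^*\in\mathcal D$. Along it, $h(\delta_N(z+\theta)-\theta)$ converges boundedly, and uniformly in $\theta$ for each $z$. So the risks converge uniformly, and the continuous function $R(\cdot,\delta^*)$ is constant. ∎

**LEMMA 3.** *Every nondecreasing estimator $\delta$ is Bayes with respect to some prior on $\Theta$.*

*Proof.* Suppose first that $f>0$ everywhere. Put $d_0=\inf\delta$ and $d_1=\sup\delta$. If $d_0=d_1$, take a point mass. Otherwise fix $N$ and put
$$\eta=(d_1-d_0)/N,\qquad t_j=d_0+j\eta,\qquad x_i=\inf\{x:\delta(x)\ge t_i-\eta/2\},$$
$$c_{ij}=f(x_i-t_j)\int_{t_{i-1}}^{t_i}k(t-t_j)\,dt\qquad(1\le i\le N,\ 0\le j\le N).$$
The $x_i$ are finite and nondecreasing. We look for a probability vector $\beta$ with
$$\sum_{j<i}\beta_jc_{ij}=\sum_{j\ge i}\beta_jc_{ij},\qquad i=1,\dots,N.\tag{2.3}$$

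Let $\gamma_i=e^{-\lambda\eta}f(x_{i+1}-t_i)/f(x_i-t_i)$ for $1\le i<N$. By **L2** and (1.1),
$$c_{i+1,j}\le\gamma_ic_{ij}\quad(j<i),\qquad c_{i+1,j}\ge\gamma_ic_{ij}\quad(j>i).$$
Put $K_{ij}=c_{ij}/(\gamma_1\cdots\gamma_{i-1})$ and $K_{0j}=K_{N+1,j}=0$. Then the numbers
$$q_{jl}=K_{lj}-K_{l+1,j}\quad(l>j),\qquad q_{jl}=K_{l+1,j}-K_{lj}\quad(l<j)$$
are nonnegative. Regard them as the jump rates of a Markov chain on $\{0,\dots,N\}$, and let $\beta$ be a stationary distribution. The total rate of jumps from $j$ across the cut between $i-1$ and $i$ is $K_{ij}$. The stationary flows across this cut in the two directions are equal, which gives (2.3).

Let $\Pi_N$ put mass $\beta_j$ at $t_j$. For this prior,
$$G_x(t_i)-G_x(t_{i-1})=\sum_{j<i}\beta_jc_{ij}\frac{f(x-t_j)}{f(x_i-t_j)}-\sum_{j\ge i}\beta_jc_{ij}\frac{f(x-t_j)}{f(x_i-t_j)}.$$
By (1.1) and (2.3), this is $\le0$ if $x\ge x_i$ and $\ge0$ if $x\le x_i$. The first case holds when $t_i-\eta/2\le\delta(x)$, and the second holds otherwise. So the minimum of $G_x$ over the grid is attained within $\eta/2$ of $\delta(x)$.

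Let $\Pi$ be a weak limit of a subsequence of $(\Pi_N)$. For each $x$ the corresponding functions $G_x$ converge uniformly. Hence, for $\Pi$, the value $\delta(x)$ minimizes $G_x$ on $[d_0,d_1]$. Since $\Pi$ is carried by $[d_0,d_1]$, actions outside this interval are no better.

For general $f$, apply this to the convolutions $f_n$ of $f$ with $N(0,1/n)$. They are positive and log-concave, and tend to $f$ in $L^1$. The risk of any estimator under $f_n$ thus tends uniformly to its continuous risk under $f$. It follows that $\delta$ is Bayes under $f$ with respect to any weak limit point of the priors obtained. ∎

*Proof of Theorem 2.* If $\delta$ is nondecreasing and $\Pi$ is given by Lemma 3, then
$$\min_\theta R(\theta,\delta)\le\int R(\theta,\delta)\,\Pi(d\theta)\le r\le\max_\theta R(\theta,\delta).$$
Equality holds throughout if the risk is constant, and Lemma 2 provides such an estimator. ∎

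In Lemmas 4–7 we assume **L1–L3** and **F2**. Put $H(\varepsilon)=h(\varepsilon)+h(-\varepsilon)$ and $\Delta_\varepsilon F(s)=F(s+\varepsilon)+F(s-\varepsilon)-2F(s)$. By **L2** and **L3** there are $c,C>0$ such that
$$H(\varepsilon)\ge c\varepsilon,\qquad|h(s\pm\varepsilon)-h(s)|\le CH(\varepsilon)\qquad(|s|\le m,\ 0<\varepsilon\le1).\tag{2.4}$$
Since $h$ is differentiable away from zero,
$$\Delta_\varepsilon h(s)/H(\varepsilon)\to\mathbf 1\{s=0\}\quad\text{boundedly on }[-m,m]\text{ as }\varepsilon\downarrow0.\tag{2.5}$$

**LEMMA 4.** *The estimator $\delta^*$ takes each value in $(a,b)$ exactly once.*

*Proof.* Suppose that $d_0=\inf\delta^*>a$. For all $z$,
$$0\le\delta^*(z+d_0)-d_0\le\delta^*(z+a)-a.$$
The second inequality is strict for large $z$, because $\delta^*$ has a finite limit at infinity. Thus $R(d_0,\delta^*)<R(a,\delta^*)$, a contradiction. In the same way $\sup\delta^*=b$.

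Let $\theta\in(a,b)$. Since $f'\in L^1$, we have $\|f(\cdot\pm\varepsilon)-f\|_1=O(\varepsilon)$ and $\|\Delta_\varepsilon f\|_1=o(\varepsilon)$. Together with (2.4), this gives
$$0=\Delta_\varepsilon R(\theta,\delta^*)=\int(\Delta_\varepsilon h)(\delta^*(x)-\theta)f(x-\theta)\,dx+O(\varepsilon H(\varepsilon))+o(\varepsilon).$$
Dividing by $H(\varepsilon)$ and using (2.5), we obtain $P_\theta(\delta^*(X)=\theta)=0$. As $f>0$, the interval $\{\delta^*=\theta\}$ is a single point. ∎

Let $\psi:(a,b)\to\mathbb R$ be the inverse of $\delta^*$, and put $w(t)=\psi(t)-t$. Both functions are continuous and nondecreasing.

**LEMMA 5.** *Let $\Pi$ be least favourable. Then $\delta^*(x)$ is the only minimizer of $G_x$, for every $x$. Moreover, $\Pi$ has support $[a,b]$ and no atoms in $(a,b)$.*

*Proof.* The estimator $\delta^*$ is Bayes for $\Pi$. By continuity, $\delta^*(x)$ minimizes $G_x$ for every $x$. The prior is not a point mass, because $r=R(a,\delta^*)>0$.

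For $d<d'$, the function $\theta\mapsto h(d'-\theta)-h(d-\theta)$ has exactly one zero, and is positive before it and negative after it. The strict form of (1.1) therefore gives
$$G_x(d')\le G_x(d)\ \Longrightarrow\ G_{x'}(d')<G_{x'}(d)\quad\text{for all }x'>x.$$
So any minimizer of $G_x$ lies between $\delta^*(x'')$ and $\delta^*(x')$ whenever $x''<x<x'$. It thus equals $\delta^*(x)$.

Suppose that $\Pi((u,v))=0$, where $a\le u<v\le b$. Then $G_x$ is differentiable on $(u,v)$, and $e^{\lambda d}G_x'(d)$ is nonincreasing there by **L2**. Take $t\in(u,v)$ and $x=\psi(t)$. Since $G_x'(t)=0$, we get $G_x(v)\le G_x(t)$. This contradicts uniqueness of the minimizer.

Finally let $t\in(a,b)$, $x=\psi(t)$ and $x_\pm=\psi(t\pm\varepsilon)$. Since $G_{x_\pm}(t\pm\varepsilon)\le G_{x_\pm}(t)$, we have by (2.4)
$$0\le G_x(t\pm\varepsilon)-G_x(t)\le CH(\varepsilon)\sup_{\theta\in\Theta}|f(x-\theta)-f(x_\pm-\theta)|=o(H(\varepsilon)).$$
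But $\Delta_\varepsilon G_x(t)/H(\varepsilon)\to f(x-t)\Pi\{t\}$ by (2.5). Hence $\Pi\{t\}=0$. ∎

Under **L4**, put $J=k(0+)+k(0-)$ and $\ell(s)=-\lambda-k'(s)/k(s)$ for $s\ne0$. Condition **L2** gives $s\ell(s)\ge0$. Let $U(dx)=(1-(\delta^*)'(x))\,dx$. This measure is nonnegative, and it is nonzero because $\delta^*$ is bounded.

**LEMMA 6.** *Under **L4**, the function $\psi$ is of class $C^1$, both $\psi$ and $\psi'$ are bounded, and $\psi'>1$. For $\theta\in(a,b)$,*
$$Jf(w(\theta))w'(\theta)=\int h'(\delta^*(x)-\theta)f(x-\theta)\big[\ell(\delta^*(x)-\theta)+V'(x-\theta)-V'(w(\theta))\big]U(dx).\tag{2.6}$$

*Proof.* The function
$$Q(\theta)=\int h'(\delta^*(x)-\theta)f(x-\theta)\,U(dx)$$
is continuous on $(a,b)$ by Lemma 4 and dominated convergence. By Lemma 1 it vanishes there. If $\delta^*>a$ everywhere, then $Q(a+)>0$, which is impossible. So $x_a=\psi(a+)$ is finite, and similarly so is $x_b=\psi(b-)$.

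Fix $x$ and regard the integrand of $Q$ as a function of $\theta\in(a,b)$. It has a jump of size $-Jf(x-\delta^*(x))$ at $\theta=\delta^*(x)$, if that point lies in $(a,b)$. Elsewhere its derivative is
$$h'(\delta^*(x)-\theta)f(x-\theta)\big[\lambda+\ell(\delta^*(x)-\theta)+V'(x-\theta)\big].$$
The image under $\delta^*$ of the restriction of $U$ to $(x_a,x_b)$ is the Stieltjes measure $dw$. Apply Fubini's theorem to $Q(\theta_2)-Q(\theta_1)=0$. It shows that the measure $Jf(w)\,dw$ has a density, equal to the $U$-integral of the last display. Subtracting $(\lambda+V'(w(\theta)))Q(\theta)=0$ turns this density into the right side of (2.6).

That side is bounded and continuous in $\theta$, because $f'\in L^1$, $w$ is bounded, and $k$ and $\ell$ are bounded on $[-m,m]\setminus\{0\}$. It is positive, because both $h'(\delta^*(x)-\theta)$ and the bracket have the sign of $x-\psi(\theta)$. ∎

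**LEMMA 7.** *Under **L4**, let $\sigma\neq0$ be a finite nonnegative measure on $\Theta$, without atoms in $(a,b)$, such that*
$$\int h'(t-\theta)f(\psi(t)-\theta)\,\sigma(d\theta)=0\qquad(a<t<b).\tag{2.7}$$
*Then $\sigma\{a\}>0$, $\sigma\{b\}>0$, and on $(a,b)$ the measure $\sigma$ has a continuous density bounded away from $0$ and $\infty$.*

*Proof.* Letting $t\downarrow a$ in (2.7) gives
$$k(0+)f(x_a-a)\sigma\{a\}=\int_{(a,b]}k(a-\theta)f(x_a-\theta)\,\sigma(d\theta).$$
So $\sigma\{a\}=0$ would force $\sigma=0$. The same argument applies at $b$.

As a function of $t$, the integrand in (2.7) jumps by $Jf(w(\theta))$ at $t=\theta$ and has a bounded continuous derivative elsewhere. Differentiate as in Lemma 6 and subtract a multiple of (2.7). We find that $\sigma$ has a density $g$ on $(a,b)$, with
$$Jf(w(t))g(t)=\int S(t,\theta)\,\sigma(d\theta),\tag{2.8}$$
$$S(t,\theta)=h'(t-\theta)f(\psi(t)-\theta)\big[\ell(t-\theta)+\psi'(t)\{V'(\psi(t)-\theta)-V'(w(t))\}\big].$$
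For $t\ne\theta$ the kernel $S$ is positive, bounded and continuous. Thus $g$ is bounded and continuous. Since $\psi$ is bounded and $\psi'>1$, there are $c,c'>0$ with
$$S(t,a)+S(t,b)\ge c\,[V'(\psi(t)-a)-V'(\psi(t)-b)]\ge c'\qquad(a<t<b).$$
The two atoms therefore give $\inf g>0$. ∎

*Proof of Theorem 3.* Every minimax estimator is Bayes for a least favourable prior, so it equals $\delta^*$ almost everywhere by Lemma 5. By Lemma 1, equation (2.2) says that the risk is constant. Part (i) now follows from Theorem 2 and Lemma 5.

Assume **L4**. Lemma 6 gives the assertions about $\delta^*$. A least favourable prior has no atoms in $(a,b)$, so $G_x$ is differentiable there. The condition $G'_{\psi(t)}(t)=0$ is (2.7), and Lemma 7 gives the form of the prior.

Let $\Pi_1$ and $\Pi_2$ be least favourable, and let $c$ be the largest number such that $\sigma=\Pi_1-c\Pi_2\ge0$. If $\sigma\ne0$, then Lemma 7, applied to $\sigma$ and to $\Pi_2$, gives $\sigma\ge\varepsilon\Pi_2$ for some $\varepsilon>0$. This contradicts the choice of $c$. Hence $\sigma=0$, $c=1$ and $\Pi_1=\Pi_2$. ∎

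*Proof of Theorem 4.* For a bounded, continuous, strictly increasing function $\tau$ on $\mathbb R$, define an increasing function $\delta_\tau$ by $\delta_\tau(w+\tau(w))=\tau(w)$. Then $\delta_\tau(\theta+z)>\theta+s$ if and only if $\tau(z-s)>\theta+s$, and likewise with both inequalities reversed. Integrating the probabilities of these events against $k(s)\,ds$ gives
$$R(\tau(v),\delta_\tau)=\int_{\mathbb R}\int_0^{\tau(w)-\tau(v)}h'(s)f(w+s)\,ds\,dw.\tag{2.9}$$
If the inner upper limit is replaced by $+\infty$ for $w>v$ and by $-\infty$ for $w<v$, the right side becomes $M(v)$. Hence
$$M(v)-R(\tau(v),\delta_\tau)=\int_v^\infty T_+(w,\tau(w)-\tau(v))\,dw+\int_{-\infty}^vT_-(w,\tau(v)-\tau(w))\,dw,\tag{2.10}$$
where, for some $c,C>0$,
$$T_\pm(w,y)=\int_y^\infty k(\pm s)f(w\pm s)\,ds\le Ce^{\mp cw-cy/2}.$$

Fix $A>0$. For $\gamma>0$ take $\tau_\gamma(w)=(A/\gamma)\arctan(w/\gamma)$, so that $\tau_\gamma'(w)=A/(w^2+\gamma^2)$. Let $\varrho=(v^2+\gamma^2)^{1/2}\to0$. We have
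$$|\tau_\gamma(w)-\tau_\gamma(v)|\ge A\min(|w-v|,\varrho)/(4\varrho^2).$$
So the range $|w-v|>\varrho$ contributes $o(\varrho^2)$ to (2.10). In the remaining range substitute $w=v\pm\varrho^2y$; then $|\tau_\gamma(w)-\tau_\gamma(v)|\to Ay$. By dominated convergence, (2.10) divided by $\varrho^2$ tends to
$$\int_0^\infty[T_+(0,Ay)+T_-(0,Ay)]\,dy=B/A.$$
Consequently,
$$R(\tau_\gamma(v),\delta_{\tau_\gamma})=M(0)-\kappa\gamma^2+(\kappa-B/A+o(1))\varrho^2.\tag{2.11}$$

Let $A<B/\kappa$. For some $\varepsilon>0$, the risk (2.11) is at most $M(0)-\kappa\gamma^2$ when $|v|,\gamma\le\varepsilon$. Choose $\gamma$ so that $\tau_\gamma([-\varepsilon,\varepsilon])$ has length $m$; then $\gamma\sim\pi A/m$. Truncating the estimator to this interval does not increase its risk there. Hence $r(m)\le M(0)-\kappa\gamma^2$ for large $m$.

Now let $A>B/\kappa$. Take $\tau=\tau_\gamma+\gamma^{-1/2}\arctan$, with $\gamma$ chosen so that the range of $\tau$ has length $m$. Again $\gamma\sim\pi A/m$. Enlarging the increments of $\tau$ increases (2.9). So by (2.11), for some $\varepsilon>0$,
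$$R(\tau(v),\delta_\tau)\ge M(0)-\kappa\gamma^2\qquad(|v|,\gamma\le\varepsilon).$$

For $|v|>\varepsilon$ and small $\gamma$, this risk is at least $M(0)$. Indeed, let $\gamma\to0$ and $v\to v_0\in[-\infty,\infty]$, with $|v_0|\ge\varepsilon$. Then $\tau(w)-\tau(v)\to\pm\infty$ according to the sign of $w-v_0$. Fatou's lemma in (2.9) shows that the lower limit of the risk is at least $M(v_0)>M(0)$, where $M(\pm\infty)=h(\mp\infty)$ are the limits of $M$.

By (2.1), it follows that $r(m)\ge M(0)-\kappa\gamma^2$ for large $m$. Letting $A\to B/\kappa$ in the two bounds completes the proof. ∎

**REMARK.** Among convex losses that vanish only at zero, the conclusion of Theorem 2 holds for no loss other than $c_1s^++c_2s^-$. To see this, suppose that for each $\sigma$ some estimator has constant risk on $\Theta$ in the model $N(\theta,\sigma^2)$. Let $\nu$ be a weak limit point of its law under $\theta=a$ as $\sigma\to\infty$. The total variation distance between $P_\theta$ and $P_a$ tends to zero, so $\int h(t-\theta)\,\nu(dt)$ is constant on $\Theta$. By convexity, $\theta\mapsto h(t-\theta)$ is affine on $\Theta$ for $\nu$-almost all $t$. This forces $t\in\{a,b\}$, and constancy requires mass at both points. Thus $h$ is linear on $[-m,0]$ and on $[0,m]$, and $m$ is arbitrary.

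## 3. Examples

**EXAMPLE 1.** Let $X\sim N(\theta,1)$, $|\theta|\le b$, and $h(s)=|s|$. Write $\varphi$ for the standard normal density. Theorem 3(ii) applies for every $b>0$. Equations (2.6) and (2.8), for the minimax estimator and the least favourable prior $\Pi$, become
$$2\varphi(w(\theta))w'(\theta)=\int|x-\psi(\theta)|\,\varphi(x-\theta)(1-(\delta^*)'(x))\,dx,$$
$$2\varphi(w(t))g(t)=\psi'(t)\int|t-\theta|\,\varphi(\psi(t)-\theta)\,\Pi(d\theta).$$
By uniqueness, $\delta^*$ is odd and $\Pi$ is symmetric. In particular $w(0)=0$.

Let $b\to0$. Since $\int(\delta^*)'=2b$, the right side of the first equation is $E|Z-w|+O(b(1+|w|))$. Hence $w=O(b)$ and $w'=1+O(b)$. The minimax estimator thus rises from $-b$ to $b$ with slope $\tfrac12+O(b)$. For comparison, the minimax estimator under squared error is $b\tanh(bx)$ [4], whose slope is at most $b^2$.

The second equation gives first $g=O(b)$, and then $g=b+O(b^2)$. So the continuous part of the least favourable prior has mass $2b^2+O(b^3)$.

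As $b\to\infty$, Theorem 4 gives
$$r=\sqrt{2/\pi}\,\Big(1-\frac{\pi^2}{2b^2}\Big)+o(b^{-2}).$$

**EXAMPLE 2.** Consider a sample of size $n$ from $U(0,\theta)$, where $0<a\le\theta\le b$. This model is treated in [3] for short intervals and LINEX loss. We take the loss $|d/\theta-1|$ and any $b/a$.

The sample maximum $X$ is sufficient, and $\ln(X/\theta)$ has the log-concave density $ne^{nz}$, $z<0$. Theorem 2 gives a continuous nondecreasing minimax estimator $\delta$ with constant risk $r$ and with $\delta(x)/x$ nonincreasing.

We have $\delta(b)=b$. Otherwise the risk on $[\delta(b),b]$ would equal $1-E_\theta\delta(X)/\theta$, which is larger at $b$ than at $\delta(b)$ because $\delta(0+)>0$. Hence $\delta(x)\ge x$ for $x\le b$.

For $a\le t<b$ put $\psi(t)=\sup\{x>0:\delta(x)\le t\}$, with $\sup\emptyset=0$. Constancy of the risk means that
$$\int_0^\theta|\delta(x)-\theta|\,nx^{n-1}\,dx=r\theta^{n+1}\qquad(a\le\theta\le b).$$
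Taking the right derivative, and separately setting $\theta=b$, we obtain the equivalent system
$$2\psi(\theta)^n+n\theta^{n-1}\delta(\theta)=(n+1)(1+r)\theta^n\qquad(a\le\theta<b),\tag{3.1}$$
$$\int_a^b\psi(t)^n\,dt=rb^{n+1}.\tag{3.2}$$

Put $s_0=s_1=b$, and $s_{j+1}=\psi(s_j-)$ for $j\ge1$ as long as $s_j>a$. On $[s_2,s_1]$ we have $\delta=b$. Equation (3.1) gives $\psi$ on the part of this interval lying in $\Theta$, hence $\delta$ on the next interval, and so on. Equation (3.2) then determines $r$.

The recursion ends after finitely many steps. Indeed, the unrestricted estimator $2^{1/(n+1)}X$ has constant risk $2^{1/(n+1)}-1<1/(n+1)$. So $r<1/(n+1)$, and $s_2<b$ by (3.1). The ratios $s_{j+1}/s_j$ do not increase, because $\delta(x)/x$ is nonincreasing.

For $n=1$ the recursion is linear:
$$s_{j+1}=(1+r)s_j-\tfrac12s_{j-1},\qquad s_0=s_1=b.$$
The polygonal line through the points $(s_{j+1},s_j)$, continued until it reaches the level $a$ and equal to $a$ to the left of that point, is then a minimax estimator. Table 1 lists some solutions of (3.2).

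**Table 1.** Minimax risk $r$ and the ratio $b/a$ for $n=1$

| $r$ | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.35 |
|---|---|---|---|---|---|---|
| $b/a$ | 1.258 | 1.477 | 1.846 | 2.516 | 4.093 | 10.58 |
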